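\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dproof}{\noindent Proof.\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\gl{g^{\rm line}}

\begin{document}

\begin{center}
{\Large\bf Optimal Stopping in the Plane with Drift and Discounting: When a Line Suffices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study optimal stopping for systems in $\R^d$ driven by the Brownian sheet, with Lipschitz drift, diffusion coefficient and nonnegative discount rate. For scalar nondegenerate equations without drift or discounting, Agram, \O ksendal, Proske and Tymoshenko showed that it is enough to stop along one horizontal line.

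In the first part we determine how far this extends. It holds for continuous nonnegative rewards of the current value whenever the covariance, drift and discount rate are proportional, even if they degenerate. For bounded, uniformly elliptic coefficients and a discount rate bounded away from zero, proportionality is also necessary. Without it there is a reward for which lines lose value and no rule with a bounded number of straight moves is optimal.

In the second part we drop proportionality and ellipticity. The value is the least superharmonic majorant on a state space that records two edges of the observed rectangle. If the discounted reward has an integrable supremum and vanishes at infinity, the first exit from the continuation region along an upper limit of staircases is optimal.
\end{abstract}

\section{Introduction}

For a one parameter diffusion, two objects solve the optimal stopping problem. The least superharmonic majorant of the reward gives the value, and the first exit time from the continuation region gives the rule \cite{O,Sh}. With two parameters the observer must also decide in which direction to enlarge the observed region. It is natural to ask when this freedom has any value.

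Let $B$ be a vector of independent Brownian sheets, and put $R_z=[0,t]\times[0,x]$ for $z=(t,x)$. We consider the system in $\R^d$
\begin{equation}\label{sde}
X_z=y+\int_{R_z}b(X_\zeta)\,d\zeta+\int_{R_z}\sigma(X_\zeta)\,B(d\zeta),
\qquad \Lambda_z=\int_{R_z}r(X_\zeta)\,d\zeta,
\end{equation}
and the problem
\[
g^*(y)=\sup_\tau\E\big[e^{-\Lambda_\tau}g(\tau,X_\tau)\big]
\]
over all stopping points $\tau$. \emph{Throughout, $b,\sigma,r$ are globally Lipschitz, $r\ge0$, and $g$ is continuous and nonnegative.} We write $a=\sigma\sigma^T$. The choice $r\equiv\rho$ gives the discount factor $e^{-\rho\tau_1\tau_2}$.

The discrete theory is due to Krengel and Sucheston \cite{KS} and to Mandelbaum and Vanderbei \cite{MV}. Walsh \cite{W} showed that stopping points in the plane lie on optional increasing paths. Mazziotto and Szpirglas \cite{MS} developed the Snell envelope, with the Brownian sheet among their examples, and Mazziotto \cite{M} treated bi-Markov processes. After work of Millet \cite{Mi} and Dalang \cite{D}, Nualart \cite{N92} proved the existence of optimal stopping points for upper semicontinuous processes by an extreme point argument.

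Our starting point is the main theorem of Agram, \O ksendal, Proske and Tymoshenko \cite[Theorem 6.11]{AOPT}. It concerns $d=1$, $b=r=0$, a coefficient $\sigma\in C_b^1$ bounded away from zero, and a reward $g(X_\tau)$. It identifies $g^*$ with the least superharmonic majorant, and obtains this value from first exit times along any line $x=x_0>0$. The majorant is then concave and nonnegative on $\R$, so it is the constant $\sup g$. With drift, with discounting or in higher dimensions, the value is in general no longer constant.

\medskip
\noindent Main contributions.

\medskip
\noindent (I) The exact scope of stopping along a line.

Here the reward depends only on $X_\tau$. We call the coefficients \emph{proportional} if
\begin{equation}\label{prop}
\big(a(\xi),b(\xi),r(\xi)\big)=\lambda(\xi)\,(a_0,b_0,r_0),\qquad \xi\in\R^d,
\end{equation}
for a constant triple $(a_0,b_0,r_0)$ and a function $\lambda\ge0$. The equation of \cite{AOPT} is of this kind.
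\begin{enumerate}
\item \emph{Sufficiency.} Under \eqref{prop}, a line suffices, and $g^*(y)$ is the classical value for Brownian motion with the coefficients frozen at $y$ (Theorem \ref{line}). No boundedness, differentiability or nondegeneracy is needed. This contains \cite[Theorem 6.11]{AOPT}.
\item \emph{Necessity.} Suppose the coefficients are bounded, $a$ is uniformly elliptic and $\inf r>0$. If \eqref{prop} fails, then for each $y$ there is a bounded Lipschitz reward for which lines give strictly less than $g^*(y)$, and no rule with a bounded number of straight moves is optimal (Theorem \ref{noline}). For the equation of \cite{AOPT} with discount $e^{-\rho tx}$, $\rho>0$, and $\sigma$ not constant near $y$, lines lose value for \emph{every} uniformly continuous reward, unless it is optimal to stop at once (Theorem \ref{every}).
\end{enumerate}

\noindent (II) A first exit theorem for general coefficients.

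We take as state the current point and value, together with the top and right edges of the observed rectangle. On this space the value is always the least superharmonic majorant. If the discounted reward has an integrable supremum and vanishes at infinity, the first exit from the continuation region along a suitable increasing path is optimal (Theorem \ref{main}). Under this condition the existence of some optimal point also follows from \cite{N92}. We do not use that result. Our proof constructs the path as the upper limit of staircases obtained by backward induction.

That boundary data are needed to restart \eqref{sde} is the theme of \cite{AOPT2}. The edges used there point away from the observed rectangle, so they are not available to a stopping rule.

We do not decide whether the supremum is attained when the system starts at the origin, the discount is $e^{-\rho tx}$, and \eqref{prop} fails. In that case we obtain a maximizing sequence of first exit points. We also do not treat the It\^o sheets with general random integrands of \cite[Theorem 6.1]{AOPT}.

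\medskip
\noindent Organization of the paper.
Section 2 recalls two classical results. Section 3 sets up the state space and its superharmonic functions. Sections 4 and 5 prove the two halves of (I), and Section 6 proves (II). The Appendix contains a support lemma.

\section{Two classical results with one parameter}

Here and below, a rule that never stops earns zero. For the first result see \cite[Chapter 10]{O} and \cite[Chapter 3]{Sh}.

\begin{theorem}\label{classical}
Let $\Xi$ be a Brownian motion in $\R^d$ starting at $0$, with drift $b_0$ and possibly singular covariance $a_0$. Let $r_0\ge0$, let $g\ge0$ be continuous on $\R^d$, and put
\[
V(\eta)=\sup_T\E\big[e^{-r_0T}g(\eta+\Xi_T)\big].
\]
Then $V$ is the least lower semicontinuous majorant of $g$ such that
\[
\E[e^{-r_0T}V(\eta+\Xi_T)]\le V(\eta)
\]
for all $\eta$ and all stopping times $T$. This inequality holds in any filtration relative to which $\Xi$ has independent increments. If $g$ is bounded, the first exit time from $\{g<V\}$ is optimal, provided that it is a.s.\ finite or $r_0>0$.
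\end{theorem}

For the second see \cite[Appendix D]{KSh}.

\begin{theorem}\label{snell}
Let $(Y_s)_{s\ge0}$ be continuous, adapted and nonnegative, with $\E\sup_sY_s<\infty$ and $Y_s\to0$ as $s\to\infty$. Let $S$ be its Snell envelope and $T=\inf\{s:S_s=Y_s\}$. Then $T$ is optimal and $(S_{s\wedge T})$ is a martingale.
\end{theorem}

\section{The state of the system and its superharmonic functions}

We order $\R_+^2$ coordinatewise, give it the $\ell^1$ norm, and write $e_1,e_2$ for the unit vectors. The completed filtration $(\F_z)$ of $B$ is right continuous, and $\F_{t,\infty}$ and $\F_{\infty,x}$ are conditionally independent given $\F_{t,x}$. Stochastic integrals are those of \cite{CW}.

A \emph{stopping point} is a random element $\tau$ of $\R_+^2\cup\{\infty\}$ with $\{\tau\le z\}\in\F_z$ for all $z$. The point $\infty$ is larger than all others, and every discounted quantity is given the value $0$ there.

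\subsection{Restarting the equation}

A \emph{state} is a quadruple $w=(z,\eta,p,q)$. It consists of a point $z=(t,x)$, a corner value $\eta\in\R^d$, a top edge $p\in L^2([0,t];\R^d)$ and a right edge $q\in L^2([0,x];\R^d)$. We extend $p,q$ by zero and give the set $\mathcal E$ of states the metric of $\R_+^2\times\R^d\times L^2(\R_+;\R^d)^2$. Put
\[
\phi_w(u,v)=p(u)1_{\{v\ge x\}}+q(v)1_{\{u\ge t\}}+\eta1_{\{(u,v)\ge z\}}.
\]
The system started at $w$ is $X^w=\phi_w+Z^w$, where
\begin{equation}\label{restart}
Z^w_\zeta=\int_{R_\zeta\setminus R_z}\big(b(X^w_{\zeta'})\,d\zeta'+\sigma(X^w_{\zeta'})\,B(d\zeta')\big),
\qquad
\Lambda^w_\zeta=\int_{R_\zeta\setminus R_z}r(X^w_{\zeta'})\,d\zeta'.
\end{equation}
Its state at $\zeta=(u,v)\ge z$ is
\[
W^w_\zeta=\big(\zeta,\ X^w_\zeta,\ X^w_{\cdot,v}|_{[0,u]},\ X^w_{u,\cdot}|_{[0,v]}\big).
\]
We identify $y\in\R^d$ with the state $((0,0),y,0,0)$, which gives back \eqref{sde}. We usually omit the superscript $w$.

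\begin{lemma}\label{flow}
Equation \eqref{restart} has a unique continuous adapted solution $Z^w$, and $\zeta\mapsto W^w_\zeta$ is continuous. Moreover:
\begin{itemize}
\item[(i)] If $w'\to w$, then $(Z^{w'},\Lambda^{w'})\to(Z^w,\Lambda^w)$ in mean square for the supremum norm on each rectangle.
\item[(ii)] For $\zeta\ge z$, the conditional law of $(W_{\zeta'},\Lambda_{\zeta'}-\Lambda_\zeta)_{\zeta'\ge\zeta}$ given $\F_\zeta$ is that of the system started at $W_\zeta$.
\end{itemize}
\end{lemma}

\dproof
The map $w\mapsto\phi_w$ is continuous into $L^2_{\rm loc}(\R_+^2)$. Picard iteration gives existence and uniqueness, and continuity of $Z^w$ gives that of $W^w$. Fix a rectangle $R$ with a corner at the origin, and put $\Delta(\zeta)=\E\max_{R_\zeta}|Z^{w'}-Z^w|^2$. Cairoli's maximal inequality and the Lipschitz condition give, for $\zeta\in R$,
\[
\Delta(\zeta)\le C\|\phi_{w'}-\phi_w\|^2_{L^2(R)}
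+C\,\E\!\int_{R\cap(R_z\triangle R_{z'})}(1+|X^w|^2)+C\int_{R_\zeta}\Delta .
\]
Gronwall's lemma proves (i) for $Z$, and the assertion for $\Lambda$ follows.

For $\zeta'\notin R_\zeta$, subtract \eqref{restart} at $\zeta'\wedge\zeta$ from \eqref{restart} at $\zeta'$. Since $\phi_w(\zeta')=\phi_w(\zeta'\wedge\zeta)$ and $X_{\zeta'\wedge\zeta}=\phi_{W_\zeta}(\zeta')$, the result is the equation started at $W_\zeta$. It is driven by the noise outside $R_\zeta$, which is independent of $\F_\zeta$. Uniqueness gives (ii).
\fproof

We write $g(w)=g(z,\eta)$ and
\[
Y_\zeta=e^{-\Lambda_\zeta}g(W_\zeta),\qquad g^*(w)=\sup_{\tau\ge z}\E Y_\tau .
\]
The maps
\begin{equation}\label{sym}
(u,v)\mapsto(cu,v/c)\quad(c>0),\qquad (u,v)\mapsto(v,u)
\end{equation}
preserve the order, Lebesgue measure and the law of white noise. They therefore carry solutions to solutions and stopping points to stopping points.

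\subsection{Staircases}

Fix $z$. A \emph{staircase} of mesh $h$ is an infinite random path from $z$ with steps $he_1$ or $he_2$, such that the event that it steps from $\zeta$ to $\zeta+he_i$ belongs to $\F_\zeta$. A \emph{grid stopping point} is a bounded stopping point with values in $z+h\mathbb N_0^2$. The next lemma is known \cite{KS,MV,W}. We include the proof because we need its last assertion.

\begin{lemma}\label{stair}
Every grid stopping point $\tau$ lies a.s.\ on a staircase. The staircase can be chosen to move only to the right after $\tau$.
\end{lemma}

\dproof
For a grid point $\zeta$, the events
\[
A=\{\tau_1=\zeta_1,\ \tau_2>\zeta_2\}\in\F_{\zeta_1,\infty},\qquad
A'=\{\tau_2=\zeta_2,\ \tau_1>\zeta_1\}\in\F_{\infty,\zeta_2}
\]
are disjoint and conditionally independent given $\F_\zeta$. Hence $\P(A|\F_\zeta)\P(A'|\F_\zeta)=0$. From $\zeta$, step up if $\P(A|\F_\zeta)>0$, and to the right otherwise. The step is a.s.\ upward on $A$ and to the right on $A'$, so the path stays in $R_\tau$ until it reaches $\tau$. On $\{\tau\le\zeta\}\in\F_\zeta$ we have $\P(A|\F_\zeta)=0$.
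\fproof

Let $\gamma$ be any staircase through a grid stopping point $\tau$. Let $A(\zeta,i)\in\F_\zeta$ be the event that $\gamma$ steps from $\zeta$ to $\zeta+he_i$ and $\tau\not\le\zeta$. For an integrable adapted field $S$, telescoping along $\gamma$ gives
\begin{equation}\label{tele}
S_z-\E[S_\tau|\F_z]=\E\Big[\sum_{\zeta,i}1_{A(\zeta,i)}\,c_i(\zeta)\,\Big|\,\F_z\Big],
\qquad c_i(\zeta)=S_\zeta-\E[S_{\zeta+he_i}|\F_\zeta].
\end{equation}

For a general stopping point $\tau\ge z$, define $\tau^{[n]}$ as follows. If $\tau\le z+(n,n)$, round $\tau$ up to the grid of mesh $2^{-n}$. Otherwise put $\tau^{[n]}=z+(n,n)$. This is a grid stopping point, it is monotone in $\tau$, and it converges to $\tau$.

\subsection{Least superharmonic majorants}

Put $P^i_sf(w)=\E[e^{-\Lambda_{z+se_i}}f(W_{z+se_i})]$.

\begin{definition}
A lower semicontinuous function $f:\mathcal E\to[0,\infty]$ is \emph{excessive} if $P^i_sf\le f$ for $i=1,2$ and all $s\ge0$. It is \emph{superharmonic} if $\E[e^{-\Lambda_\tau}f(W_\tau)]\le f(w)$ for all $w$ and all stopping points $\tau\ge z$.
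\end{definition}

\begin{proposition}\label{majorant}
A function is excessive if and only if it is superharmonic. The least superharmonic majorant $\widehat g$ of $g$ exists and equals $g^*$.
\end{proposition}

\dproof
Superharmonic functions are clearly excessive. Let $f$ be excessive and $f(w)<\infty$. By Lemma \ref{flow}(ii), $S=e^{-\Lambda}f(W)$ is integrable and $c_i\ge0$ in \eqref{tele}. Thus $\E S_{\tau^{[n]}}\le f(w)$. Lower semicontinuity and Fatou's lemma give $\E S_\tau\le f(w)$.

Every superharmonic majorant of $g$ dominates $g^*$, so it remains to show that $g^*$ is excessive. Define
\begin{equation}\label{iter}
g_{h,0}=g,\qquad g_{h,k+1}=\max\{g,\ P^1_hg_{h,k},\ P^2_hg_{h,k}\}.
\end{equation}
Then $g_{h,k}(w)$ is the maximum of $\E Y_\tau$ over grid stopping points with $|\tau-z|\le kh$. Indeed, the upper bound follows from Lemma \ref{stair} and \eqref{tele}, applied to $e^{-\Lambda_\zeta}g_{h,k-|\zeta-z|/h}(W_\zeta)$. It is attained by choosing a maximizing alternative in \eqref{iter} at each step. By rounding and Fatou's lemma, the functions $g_{h,\infty}=\lim_kg_{h,k}$ increase to $g^*$ as $h=2^{-n}\to0$.

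By Lemma \ref{flow}(i) and Fatou's lemma, $P^i_sf(w)$ is lower semicontinuous in $(s,w)$ whenever $f\ge0$ is lower semicontinuous. Hence $g^*$ is lower semicontinuous. Also $P^i_hg_{h,\infty}\le g_{h,\infty}$. Iteration and monotone convergence give $P^i_sg^*\le g^*$ for dyadic $s$, and lower semicontinuity extends this to all $s$.
\fproof

\section{Proportional coefficients: A line suffices}

In this section and the next, $g$ depends only on the corner value. Let $\gl(y)$ be the supremum of $\E Y_{(T,x_0)}$ over stopping times $T$ of $(\F_{t,x_0})_{t\ge0}$, for the system \eqref{sde}. By \eqref{sym}, it does not depend on $x_0>0$, and vertical lines give the same number.

\begin{theorem}\label{line}
Assume \eqref{prop}, and fix $y\in\R^d$ and $x_0>0$. Let $\Xi$ and $V=V_y$ be as in Theorem \ref{classical}, with coefficients $(a(y),b(y),r(y))$.
\begin{itemize}
\item[(i)] We have $g^*(y)=\gl(y)=V_y(y)$.
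\item[(ii)] Let $T_G$ and $T'_G$ be the first exit times of $X_{\cdot,x_0}$ and $y+\Xi$ from an open set $G$. Then $\P(T_G<\infty)=\P(T_G'<\infty)$ and
\[
\E Y_{(T_G,x_0)}=\E\big[e^{-r(y)T'_G}g(y+\Xi_{T'_G})\big].
\]
\item[(iii)] If $g$ is bounded and $G=\{g<V_y\}$, then $(T_G,x_0)$ is optimal among all stopping points, provided that $T_G<\infty$ a.s.\ or $r(y)>0$.
\end{itemize}
\end{theorem}

\dproof
If $a,b,r$ all vanish at $y$, then $X\equiv y$, $\Lambda\equiv0$ and $\Xi\equiv0$, and the assertions are immediate. Otherwise we normalize \eqref{prop} by $\lambda(y)=1$. The function $\lambda$ is then continuous.

\emph{Upper bound.} Start at any state $w$, and let $C_s$ be the integral of $\lambda(X)$ over $R_{z+se_i}\setminus R_z$. Then $\Lambda_{z+se_i}=r_0C_s$, and $X_{z+se_i}-\eta-b_0C_s$ is a continuous martingale with bracket $a_0C_s$. Apply the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY} in the range of $a_0$. On a possibly enlarged space, we obtain
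\begin{equation}\label{dds}
X_{z+se_i}=\eta+\Xi_{C_s},
\end{equation}
where $C_s$ is a stopping time of the time-changed filtration. By Theorem \ref{classical}, $w\mapsto V_y(\eta)$ is an excessive majorant of $g$. Proposition \ref{majorant} gives $g^*(y)\le V_y(y)$.

\emph{The clock diverges.} Now consider \eqref{sde} and $C_t=\int_0^t\int_0^{x_0}\lambda(X_{u,v})\,dv\,du$. By \eqref{sym}, the variables
\[
I_k=\int_{2^k}^{2^{k+1}}\int_0^{2^{-k}x_0}\lambda(X_{u,v})\,dv\,du,\qquad k\ge0,
\]
have the same law. They are a.s.\ positive, because $X$ is continuous and equals $y$ on the axes. Since $C_\infty\ge\sum_kI_k$, for each $\varepsilon>0$ we have
\[
\P(C_\infty=\infty)\ge\P(I_k>\varepsilon\text{ infinitely often})\ge\P(I_0>\varepsilon).
\]
Letting $\varepsilon\downarrow0$ shows that $C_\infty=\infty$ a.s.

\emph{Conclusion.} Put $A_s=\inf\{t:C_t>s\}$. Along the line, \eqref{dds} holds with $\Xi_s=X_{A_s,x_0}-y$, and no enlargement is needed. If $T'$ is a stopping time of $\Xi$, then $A_{T'}$ is a stopping time of $(\F_{t,x_0})$ with the same discounted reward. So $\gl(y)\ge V_y(y)$, which proves (i). Since $C$ maps $\R_+$ continuously onto $\R_+$, we have $C_{T_G}=T'_G$. This proves (ii), and (iii) follows from Theorem \ref{classical}.
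\fproof

\begin{corollary}
Let $d=1$ and $b=r=0$, and let $\sigma$ be any Lipschitz function. Then $g^*(y)=\sup g$ if $\sigma(y)\ne0$, and $g^*(y)=g(y)$ if $\sigma(y)=0$.
\end{corollary}

\dproof
Condition \eqref{prop} holds with $\lambda=a$, and linear Brownian motion hits every point.
\fproof

\begin{remark}\rm
In this case, Theorem \ref{line}(ii) turns the assertions about exit times in \cite[Theorem 6.11]{AOPT} into the classical ones for Brownian motion \cite[Theorem 10.1.9]{O}. With the majorant $\sup g$, they therefore hold at every $y$ with $\sigma(y)\neq0$. In particular the solution crosses the zeros of $\sigma$, which is impossible with one parameter. For $\sigma(\xi)=\xi$, the occurrence of negative values was observed by Nualart \cite{N87}.
\end{remark}

\begin{remark}\rm
Let $X=B$ be scalar, let $r\equiv\rho>0$, and let $g$ vanish on $(-\infty,0]$. Then
\[
\sup_\tau\E\big[e^{-\rho\tau_1\tau_2}g(B_\tau)\big]=M:=\sup_{c>0}g(c)e^{-c\sqrt{2\rho}}.
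\]
Indeed, $V_0(\eta)\le Me^{\eta\sqrt{2\rho}}$ by Theorem \ref{classical}, and hitting $c$ along a line earns $g(c)e^{-c\sqrt{2\rho}}$. For such rewards this answers the question in \cite[Remark 4.12]{AOPT}, when the level is optimized and hitting is understood along a line.
\end{remark}

\section{Nonproportional coefficients: The path must turn}

Throughout this section we impose the following condition.

\begin{assumption}\label{ell}
The functions $b,\sigma,r$ are bounded, and $a\ge\delta I$ and $r\ge\delta$ for some $\delta>0$. The reward $g:\R^d\to[0,\infty)$ is uniformly continuous.
\end{assumption}

We say that $\tau$ consists of $k$ \emph{straight moves} if there are stopping points $z=\kappa^0\le\dots\le\kappa^k=\tau$ and indices $i_1,\dots,i_k\in\{1,2\}$ such that $\kappa^j-\kappa^{j-1}$ is a multiple of $e_{i_j}$ on $\{\kappa^j\ne\infty\}$. The lengths of the moves are random and may be zero.

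\begin{theorem}\label{noline}
Let the coefficients satisfy Assumption \ref{ell} but not \eqref{prop}. For every $y\in\R^d$ there is a bounded Lipschitz reward $g\ge0$ such that:
\begin{itemize}
\item[(i)] $\gl(y)<g^*(y)$.
\item[(ii)] For every state with corner value $y$ and every $k$, no stopping point consisting of $k$ straight moves is optimal.
\end{itemize}
\end{theorem}

Together with Theorem \ref{line}, this shows that, under Assumption \ref{ell}, a line suffices for all rewards if and only if the coefficients are proportional.

\begin{theorem}\label{every}
Under Assumption \ref{ell}, let $d=1$, $b=0$ and $r\equiv\rho$. Suppose that $a$ is not constant in any neighbourhood of $y$. Then $g^*(y)>g(y)$ implies $g^*(y)>\gl(y)$.
\end{theorem}

The idea is as follows. The value of moving horizontally depends on the right edge, and the value of moving vertically is the same function of the top edge. If turning never helps, this function cannot depend on the edge. It must then solve the equations of many frozen generators at once.

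\subsection{The value of a straight move}

Let $\mathcal H=L^2([0,1];\R^d)$. We identify points of $\R^d$ with constant functions in $\mathcal H$. Start at a state $((t,1),\eta,p,q)$ and move to $(t+s,1)$. The right edge and the corner value become
\[
q_s=q+Z^q(s,\cdot),\qquad \eta_s=\eta+Z^q(s,1),
\]
where $Z^q(s,v)=Z_{t+s,v}$. Write $\Lambda^q_s=\Lambda_{t+s,1}$. The pair $(Z^q,\Lambda^q)$ does not depend on $\eta$ or $p$, and its law does not depend on $t$. Define
\[
H(q,\eta)=\sup_T\E\big[e^{-\Lambda^q_T}g(\eta_T)\big],\qquad
m(\eta)=\inf_{q\in\mathcal H}H(q,\eta).
\]
Thus $\gl(y)=H(y,y)$.

\begin{lemma}\label{H}
The functions $H$ and $m$ are finite and continuous. The process $e^{-\Lambda^q_s}H(q_s,\eta_s)$ is the Snell envelope of $e^{-\Lambda^q_s}g(\eta_s)$. It is a martingale when stopped at $T=\inf\{s:H(q_s,\eta_s)=g(\eta_s)\}$.
\end{lemma}

\dproof
The reward has linear growth, and $\E\max_{s\le n}|Z^q(s,1)|\le C(1+n)$ uniformly in $q$. Hence
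\[
\E\sup_{s\ge N}e^{-\Lambda^q_s}g(\eta_s)\le C\sum_{n\ge N}e^{-\delta n}(1+|\eta|+n).
\]
With Lemma \ref{flow}(i), this shows that $H$ is finite and continuous. A modulus of continuity of $g$ is also one for each $H(q,\cdot)$, hence for $m$. The recursion \eqref{iter} with $P^1_h$ alone computes the Snell envelopes on finite time grids. Passing to the limit identifies the Snell envelope in continuous time, and Theorem \ref{snell} gives the last assertion.
\fproof

For a state $w$, put $H_1(w)=H(q(x\,\cdot),\eta)$ if $x>0$, and $H_1(w)=g(\eta)$ if $x=0$. Likewise put $H_2(w)=H(p(t\,\cdot),\eta)$ if $t>0$, and $H_2(w)=g(\eta)$ if $t=0$. By \eqref{sym}, $H_i$ is the value when only the direction $e_i$ is allowed. Therefore
\begin{equation}\label{lower}
g^*(w)\ge\max\{H_1(w),H_2(w),m(\eta)\}.
\end{equation}
For $z=(0,0)$, the last bound comes from $g^*(\eta)\ge H(\eta,\eta)$.

\begin{lemma}\label{compare}
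Let $w=((t,1),y,p,q)$ satisfy $g^*(w)=H_1(w)$. Let $p_s$ be the top edge at $(t+s,1)$, rescaled to $[0,1]$. Then a.s.
\begin{equation}\label{comp}
H(p_s,\eta_s)\le H(q_s,\eta_s)\qquad\text{for all finite }s\in(0,T].
\end{equation}
\end{lemma}

\dproof
Put $\kappa=(t+s\wedge T,1)$. By Lemma \ref{H}, \eqref{lower} and Proposition \ref{majorant},
\[
H_1(w)=\E[e^{-\Lambda_\kappa}H_1(W_\kappa)]\le\E[e^{-\Lambda_\kappa}g^*(W_\kappa)]\le g^*(w).
\]
Equality forces $H_1(W_\kappa)=g^*(W_\kappa)\ge H_2(W_\kappa)$ a.s. Apply this to rational $s$ and use continuity.
\fproof

For $\xi\in\R^d$, the \emph{frozen generator} is the constant coefficient operator
\[
L_\xi f=\tfrac12\operatorname{tr}\big(a(\xi)\nabla^2f\big)+b(\xi)\cdot\nabla f-r(\xi)f.
\]

\begin{proposition}\label{rigid}
Let $U$ be a connected component of the open set $\{m>g\}$. Suppose that $g^*(w)=H_1(w)$ for some state $w$ with corner value $y\in U$. Then $m$ is smooth in $U$, and $L_\xi m=0$ in $U$ for every $\xi\in U$.
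\end{proposition}

\dproof
By \eqref{lower} we have $x>0$, and by \eqref{sym} we may assume that $w=((t,1),y,p,q)$.

\emph{Step 1.} We show that
\begin{equation}\label{flat}
H(q',\eta)=m(\eta)\quad\text{for all }\eta\in U\text{ and all continuous }q':[0,1]\to U.
\end{equation}
Let $\pi:[0,1]\to U$ be a path from $y$ to $\eta$, and let $\chi:[0,1]\to\R^d$ be a path from $0$ to $\eta-y$. For $\ell>0$, choose a continuous $f$ on $[0,\ell]\times[0,1]$ that vanishes on the axes and satisfies
\[
f(s,1)=\pi(s/\ell)-y,\qquad f(\ell,\cdot)=\chi .
\]
By Lemma \ref{support}, $Z^q$ lies in any given uniform neighbourhood of $f$ with positive probability. If the neighbourhood is small, then $\eta_s\in U$ for $s\le\ell$. Since $H\ge m>g$ there, we have $T>\ell$. Now \eqref{comp} and the continuity of $H$ give
\[
H(\pi_\ell,\eta)\le H(q+\chi,\eta).
\]
Here $\pi_\ell$ is $p$ followed by $\pi(\cdot/\ell)$, rescaled from $[0,t+\ell]$ to $[0,1]$. As $\ell\to\infty$, $\pi_\ell\to\pi$ in $\mathcal H$. The functions $q+\chi$ are dense in $\mathcal H$, so $H(\pi,\eta)=m(\eta)$. Since $U$ is path connected, every $q'$ in \eqref{flat} is an $\mathcal H$-limit of such paths $\pi$. This proves \eqref{flat}.

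\emph{Step 2.} Fix $\xi\in U$ and $\varphi\in C_c^\infty(U)$. Choose $\varepsilon>0$ so that the closed $\varepsilon$-neighbourhood of $\{\xi\}\cup\operatorname{supp}\varphi$ lies in $U$. Start with the constant edge $\xi$, and put
\[
T_s=s\wedge\inf\{u:\max_v|Z^\xi(u,v)|\ge\varepsilon\}.
\]
For $\eta\in\operatorname{supp}\varphi$, \eqref{flat} gives $H(q_u,\eta_u)=m(\eta_u)>g(\eta_u)$ for $u\le T_s$. By Lemma \ref{H},
\[
m(\eta)=\E\big[e^{-\Lambda^\xi_{T_s}}m(\eta+Z^\xi(T_s,1))\big].
\]
Multiply by $\varphi(\eta)$ and integrate. As $Z^\xi,\Lambda^\xi,T_s$ do not depend on $\eta$, a translation gives
\[
\int m(\eta)\Big(\E\big[e^{-\Lambda^\xi_{T_s}}\varphi(\eta-Z^\xi(T_s,1))\big]-\varphi(\eta)\Big)d\eta=0 .
\]
The covariance, drift and discount rates at time $u$ are the averages of $a,b,r$ over $\xi+Z^\xi(u,\cdot)$. They are bounded and tend to $a(\xi),b(\xi),r(\xi)$ as $u\downarrow0$. Apply It\^o's formula to $\varphi$, divide by $s$ and let $s\downarrow0$. We obtain $\int m\,L_\xi^*\varphi=0$, where $L_\xi^*$ is the formal adjoint. Since $L_\xi$ is elliptic, Weyl's lemma completes the proof.
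\fproof

\subsection{Completing the proofs of Theorems \ref{noline} and \ref{every}}

\noindent Proof of Theorem \ref{noline}.\quad
For a unit vector $\nu$, let $\theta(\xi,\nu)$ be the positive root of
\[
\tfrac12\big(\nu^Ta(\xi)\nu\big)\theta^2+\big(b(\xi)\cdot\nu\big)\theta-r(\xi)=0 .
\]
The negative root is $-\theta(\xi,-\nu)$. If no $\theta(\xi,\nu)$ depended on $\xi$, the product and sum of the roots would show that $a/r$ and $b/r$ are constant, giving \eqref{prop}. So there are $\nu,\xi_1,\xi_2$ with $\theta(\xi_1,\nu)\ne\theta(\xi_2,\nu)$.

Choose $n$ so that $U=\{\eta:\nu\cdot\eta<n\}$ contains $y,\xi_1,\xi_2$. Choose $K>0$ with $\frac12\delta K^2\ge K\|b\|_\infty+\|r\|_\infty$, and put
\[
g(\eta)=\exp\big(-2K(n-\nu\cdot\eta)^+\big).
\]
When the corner value is outside $U$, we have $g=m=g^*=1$. Let $\eta\in U$ and $q\in\mathcal H$. By It\^o's formula, $\exp(-\Lambda^q_s-K(n-\nu\cdot\eta_s))$, stopped when $\eta_s$ leaves $U$, is a bounded submartingale. It tends to zero if there is no exit. Hence
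\[
m(\eta)\ge e^{-K(n-\nu\cdot\eta)}>g(\eta),
\]
and $U=\{m>g\}$. We claim that
\begin{equation}\label{strict}
H_i(w)<g^*(w)\quad\text{for }i=1,2\text{ and all states }w\text{ with corner value in }U.
\end{equation}
Otherwise, Proposition \ref{rigid} and \eqref{sym} give $L_{\xi_j}m=0$ in $U$ for $j=1,2$. The function $m$ is bounded and continuous, and equals $1$ on $\partial U$. Since $r(\xi_j)>0$, the Feynman--Kac formula shows that such a solution is unique. So $m(\eta)=\exp(-\theta(\xi_j,\nu)(n-\nu\cdot\eta))$ in $U$ for both $j$, a contradiction.

The system \eqref{sde} reaches the state $w_y=((0,1),y,0,y)$ without discounting, so
\begin{equation}\label{wy}
\gl(y)=H_1(w_y)\le g^*(w_y)\le g^*(y).
\end{equation}
The first inequality is strict by \eqref{strict}. This proves (i).

For (ii), start at a state $w$ with corner value $y$. Let $\kappa\le\tau$ be stopping points with $\kappa\ge z$ and $\tau_2=\kappa_2$ on $\{\tau\ne\infty\}$. Then
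\begin{equation}\label{last}
\E Y_\tau\le\E[e^{-\Lambda_\kappa}H_1(W_\kappa)].
\end{equation}
On $\{\kappa_2=0\}$ this holds pathwise, since the corner value and the discount do not change along the axis. On $\{\kappa_2>0\}$, round both points up to $z+2^{-j}\mathbb N_0^2$, leaving $\infty$ unchanged. On the event that the rounded $\kappa$ equals $\zeta$, the rounded $\tau$ is a stopping time along the horizontal line from $\zeta$, and Lemma \ref{H} applies. Sum over $\zeta$ and let $j\to\infty$. Since $H_1$ is bounded and continuous on $\{x>0\}$, we get \eqref{last}.

If $\tau$ is optimal, then
\[
g^*(w)\le\E[e^{-\Lambda_\kappa}H_1(W_\kappa)]\le\E[e^{-\Lambda_\kappa}g^*(W_\kappa)]\le g^*(w).
\]
By \eqref{strict}, $X_\kappa\notin U$ a.s.\ on $\{\kappa\neq\infty\}$. There $g^*=g$, so $\kappa$ is optimal too. The same holds for a vertical move. Thus the last straight move of an optimal rule can always be deleted. After $k$ deletions, stopping at once would be optimal. This contradicts $g^*(w)\ge m(y)>g(y)$.
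\fproof

\noindent Proof of Theorem \ref{every}.\quad
Suppose that $g^*(y)=H(y,y)>g(y)$. By \eqref{wy}, Lemma \ref{compare} applies to $w_y$. Choose $\varepsilon>0$ such that $H(p,\eta)>g(\eta)$ whenever $\|p-y\|_\infty<\varepsilon$ and $|\eta-y|<\varepsilon$. On the event $\{\max_{s\le1}|\eta_s-y|<\varepsilon\}$ we have $T>1$. Otherwise $0<T\le1$, and \eqref{comp} would give
\[
g(\eta_T)=H(q_T,\eta_T)\ge H(p_T,\eta_T)>g(\eta_T).
\]
Use Lemma \ref{support} and \eqref{comp} as in Step 1 above, with $\ell=1$ and $\pi\equiv y$. We get $H(y,y)\le H(y+\chi,y)$ for every continuous $\chi$ with $\chi(0)=\chi(1)=0$. Hence $m(y)=H(y,y)>g(y)$.

Proposition \ref{rigid} now gives $\frac12a(\xi)m''(y)=\rho\,m(y)>0$ for all $\xi$ near $y$. So $a$ is constant near $y$, contrary to the hypothesis.
\fproof

\section{Existence of an optimal first exit point}

We return to general Lipschitz coefficients with $r\ge0$, and to a continuous reward $g(z,\eta)\ge0$. Section 5 shows that the line must be replaced by a random path.

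Following \cite{W}, an \emph{optional increasing path} from $z$ is a continuous increasing family of stopping points $(\gamma(s))_{s\ge0}$, which we parametrize by $|\gamma(s)-z|=s$. A linearly interpolated staircase is an example. Such a path is determined by its second coordinate, which is nondecreasing and $1$-Lipschitz. Maxima and upper limits of paths refer to this coordinate.

For open $G\subset\mathcal E$, the \emph{first exit point along $\gamma$} is
\[
\tau_G=\gamma(T_G),\qquad T_G=\inf\{s\ge0:W_{\gamma(s)}\notin G\},\qquad\gamma(\infty)=\infty.
\]
It is a stopping point. Indeed, $\tau_G\le\zeta$ exactly when the infimum of $\operatorname{dist}(W_{\gamma(s)},G^c)$ over rational $s$ with $\gamma(s)\le\zeta$ is zero, and this infimum is $\F_\zeta$-measurable. We shall use the open sets
\[
D=\{g<\widehat g\},\qquad D_\varepsilon=\{g<\widehat g-\varepsilon\}.
\]

\begin{theorem}\label{main}
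Let the system start at any state $w$.
\begin{itemize}
\item[(i)] We have $g^*(w)=\widehat g(w)$.
\item[(ii)] Suppose that
\begin{equation}\label{decay}
\E\sup_{\zeta\ge z}Y_\zeta<\infty,\qquad Y_\zeta\to0\ \text{ a.s.\ as }|\zeta|\to\infty,\ \zeta\ge z.
\end{equation}
Choose grid stopping points $\tau^n$ of dyadic mesh with $\sum_n(g^*(w)-\E Y_{\tau^n})<\infty$, for example from \eqref{iter}. Let $\gamma^n$ be their staircases from Lemma \ref{stair}. Then $\gamma=\limsup_n\gamma^n$ is an optional increasing path, and along it
\[
\E Y_{\tau_D}=g^*(w),\qquad \E Y_{\tau_{D_\varepsilon}}\ge g^*(w)-\varepsilon\quad(\varepsilon>0).
\]
\item[(iii)] Without \eqref{decay}, let $0\le g_N\uparrow g$ be continuous with compact support in $\R_+^2\times\R^d$. Let $\sigma_N$ be the optimal first exit point for $g_N$ given by (ii). Then $g^*(w)=\lim_N\E Y_{\sigma_N}$.
\item[(iv)] Without \eqref{decay}, suppose that $g^*(w)<\infty$ and that an a.s.\ finite optimal stopping point $\tau^*$ exists. Then, along some optional increasing path, $\tau_D\le\tau^*$ and $\tau_D$ is optimal.
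\end{itemize}
\end{theorem}

\begin{remark}\rm
Let $g$ be bounded. Condition \eqref{decay} holds at every state if $\sup_\eta g(\zeta,\eta)\to0$ as $|\zeta|\to\infty$. It also holds if $r\ge\rho>0$ and $tx>0$, because then $\Lambda_\zeta\ge\rho(\zeta_1\zeta_2-tx)\to\infty$. So in Theorem \ref{noline}(ii) an optimal stopping point does exist whenever $tx>0$. From the origin this argument fails, since $e^{-\rho tx}$ is constant along hyperbolas.
\end{remark}

Part (i) is Proposition \ref{majorant}. The other parts need two lemmas. We write $S_\zeta=e^{-\Lambda_\zeta}g^*(W_\zeta)$.

\subsection{Sampling at two stopping points}

\begin{lemma}\label{two}
If $z\le\kappa\le\tau$ are stopping points, then $\E Y_\tau\le\E S_\kappa$.
\end{lemma}

\dproof
First let $g$ have compact support. We show that $g^*$ is continuous. The formula $Y^w_\zeta=e^{-\Lambda^w_\zeta}g(\zeta,\eta+Z^w_\zeta)$ defines a bounded, uniformly continuous field on all of $\R_+^2$. Taking the maximum of a stopping point above $z$ with $z'$ moves it by at most $|z-z'|$, and the same is true with $z,z'$ exchanged. Hence
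\[
|g^*(w')-g^*(w)|\le\E\sup_\zeta|Y^{w'}_\zeta-Y^w_\zeta|
+\E\sup_{|\zeta-\zeta'|\le|z-z'|}|Y^w_\zeta-Y^w_{\zeta'}| .
\]
This tends to zero as $w'\to w$, by Lemma \ref{flow}(i). So $S$ is bounded and continuous, and it vanishes outside a bounded set.

For each grid point $\zeta$, Lemma \ref{stair} and \eqref{tele}, used from $\zeta$, give $\E[S_{\tau^{[n]}\vee\zeta}|\F_\zeta]\le S_\zeta$. Multiply by $1_{\{\kappa^{[n]}=\zeta\}}$ and sum to get $\E Y_{\tau^{[n]}}\le\E S_{\kappa^{[n]}}$. Bounded convergence proves the lemma in this case. In general, apply it to compactly supported $g_N\uparrow g$, and use $g_N^*\le g^*$ and monotone convergence.
\fproof

\subsection{Maxima of staircases}

\begin{lemma}\label{max}
Let $\tau^1,\dots,\tau^N$ be grid stopping points of the same mesh. Let $\gamma^n$ be a staircase through $\tau^n$ that moves only to the right after $\tau^n$. Then $\bar\gamma=\max_n\gamma^n$ is a staircase. If $g^*(w)<\infty$, it carries a grid stopping point $\bar\tau$ with
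\[
g^*(w)-\E Y_{\bar\tau}\le\sum_{n=1}^N\big(g^*(w)-\E Y_{\tau^n}\big).
\]
\end{lemma}

\dproof
The path $\bar\gamma$ visits $\zeta$ exactly when some $\gamma^n$ visits $\zeta$ and no $\gamma^n$ steps up from a point $(u,\zeta_2)$ with $u<\zeta_1$. It then steps up exactly when one of the $\gamma^n$ through $\zeta$ does. These events belong to $\F_\zeta$, so $\bar\gamma$ is a staircase. Each of its steps is a step of some $\gamma^n$.

Let $\bar\tau$ be the first point of $\bar\gamma$ that equals one of the $\tau^n$. Suppose that $\zeta$ lies on $\bar\gamma$ before any such point, and that $\gamma^n$ visits $\zeta$. We claim that $\tau^n\not\le\zeta$. Otherwise $\tau^n$ lies strictly below $\bar\gamma$. After $\tau^n$ the height of $\gamma^n$ is constant, while that of $\bar\gamma$ does not decrease. So the two paths could not meet at $\zeta$, and the claim follows.

As the $\tau^n$ are bounded, the claim shows that $\bar\tau$ exists and is bounded. Clearly $\{\bar\tau=\zeta\}\in\F_\zeta$. The claim also shows that every step of $\bar\gamma$ before $\bar\tau$ is a step of some $\gamma^n$ before $\tau^n$.

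By \eqref{tele}, for any staircase through a grid stopping point $\tau$,
\[
g^*(w)-\E Y_\tau=\E\Big[\sum_{\zeta,i}1_{A(\zeta,i)}c_i(\zeta)+S_\tau-Y_\tau\Big].
\]
All the $c_i(\zeta)$ and $S_\tau-Y_\tau$ are nonnegative. Each such term for $(\bar\gamma,\bar\tau)$ also occurs for one of the pairs $(\gamma^n,\tau^n)$. This proves the inequality.
\fproof

\subsection{Completing the proof of Theorem \ref{main}}

We begin with (ii). A staircase of dyadic mesh is also one of every finer dyadic mesh, so Lemma \ref{max} applies to each finite family of the $\gamma^n$. We have
\[
\gamma=\lim_{j\to\infty}\lim_{N\to\infty}\max_{j\le n\le N}\gamma^n .
\]
Both limits are monotone, and they are locally uniform because the paths are $1$-Lipschitz. By right continuity of the filtration, limits of stopping points are stopping points. So $\gamma$ is an optional increasing path.

Choose $N_j$ so that $\bar\gamma^j=\max_{j\le n\le N_j}\gamma^n$ converges to $\gamma$ locally uniformly in probability. Lemma \ref{max} gives points $\bar\tau^j=\bar\gamma^j(T_j)$ with $\E Y_{\bar\tau^j}\to g^*(w)$. Recall that $Y\le S$ and $\E S_{\bar\tau^j}\le g^*(w)$. Passing to a subsequence, we may therefore assume that a.s.
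\[
\bar\gamma^j\to\gamma\ \text{ locally uniformly},\qquad S_{\bar\tau^j}-Y_{\bar\tau^j}\to0.
\]
The field $S-Y$ is nonnegative and lower semicontinuous. Hence $W_{\gamma(s)}\notin D$ for each finite limit point $s$ of $(T_j)$. It follows that $\liminf_jT_j\ge T_D$.

On $\{T_D<\infty\}$ we have $\bar\tau^j\ge\bar\gamma^j(T_j\wedge T_D)\to\tau_D$, so $|\bar\tau^j\vee\tau_D-\bar\tau^j|\to0$. On $\{T_D=\infty\}$ we have $|\bar\tau^j|\to\infty$. By \eqref{decay}, $Y$ is a.s.\ uniformly continuous and vanishes at infinity. In both cases, therefore, $Y_{\bar\tau^j\vee\tau_D}-Y_{\bar\tau^j}\to0$. The maximum of two stopping points is a stopping point, so dominated convergence and Lemma \ref{two} give
\[
g^*(w)=\lim_j\E Y_{\bar\tau^j\vee\tau_D}\le\E S_{\tau_D}=\E Y_{\tau_D}.
\]
The last equality holds because $D$ is open. Thus $\tau_D$ is optimal. Since $\tau_{D_\varepsilon}\le\tau_D$, Lemma \ref{two} also gives
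\[
g^*(w)\le\E S_{\tau_{D_\varepsilon}}\le\E Y_{\tau_{D_\varepsilon}}+\varepsilon .
\]

For (iii), note that $g_N^*(w)\le\E Y_{\sigma_N}\le g^*(w)$, and that $g_N^*(w)\uparrow g^*(w)$ by monotone convergence.

For (iv), let $\gamma$ be the upper limit of staircases through the points $(\tau^*)^{[n]}$. As above, it is an optional increasing path. It passes through $\tau^*$, because these points converge to $\tau^*$ and the paths are $1$-Lipschitz. From $g^*(w)=\E Y_{\tau^*}\le\E S_{\tau^*}\le g^*(w)$ we get $W_{\tau^*}\notin D$ a.s. Hence $\tau_D\le\tau^*$, and Lemma \ref{two} gives $\E Y_{\tau^*}\le\E S_{\tau_D}=\E Y_{\tau_D}$.
\fproof

\section{Appendix: A support lemma}

Millet and Sanz-Sol\'e \cite{MSS} describe the support of hyperbolic equations with smooth coefficients. We need only the elliptic case, but without smoothness, and we give a direct proof.

\begin{lemma}\label{support}
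On $R=[0,\ell]\times[0,1]$, let $Z_z=\int_{R_z}\alpha\,d\zeta+\int_{R_z}\beta\,dB$. Suppose that $\alpha,\beta$ are bounded and predictable, and that $\beta\beta^T\ge\delta I$ with $\delta>0$. If $f:R\to\R^d$ is continuous and vanishes on the axes, then $\P(\max_R|Z-f|<\varepsilon)>0$ for every $\varepsilon>0$.
\end{lemma}

\dproof
By scaling, take $\ell=1$. By Bernstein approximation, take $f(z)=\int_{R_z}\psi$ with $\psi$ a polynomial. We regard the noise as a martingale measure for the filtration $(\F_{t,1})$. The Burkholder and Kolmogorov inequalities give a constant $C_0>0$ with the following property: every white noise integral on $R$ with integrand bounded by $\|\beta\|_\infty$ has expected $\frac14$-H\"older seminorm at most $C_0$. Choose $h>0$ with $2C_0(2h)^{1/4}<\varepsilon$.

For a continuous $M$ vanishing on the axes, extended by zero to negative arguments, put
\[
JM(t,x)=h^{-2}\int_{t-h}^t\int_{x-h}^xM=h^{-2}\int_{R_{(t,x)}}\Box M,
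\]
where
\[
\Box M(u,v)=M(u,v)-M(u-h,v)-M(u,v-h)+M(u-h,v-h).
\]
In the supremum norm, $\|J^n\|\le h^{-2n}/(n!)^2$. So $M=\sum_{n\ge0}J^n(Z-f)$ is continuous and adapted, and $Z-f=M-JM$.

Let $T$ be the first $t\le1$ with $\max_x|M(t,x)|\ge3C_0$, and let $T=1$ if there is none. The field
\[
\vartheta=1_{\{t\le T\}}\,\beta^T(\beta\beta^T)^{-1}\big(\alpha-\psi+h^{-2}\Box M\big)
\]
is bounded and predictable for $(\F_{t,1})$. By Girsanov's theorem, $\widetilde B_z=B_z+\int_{R_z}\vartheta$ is a Brownian sheet for this filtration under an equivalent measure $\mathbb Q$. Put $N_z=\int_{R_z}\beta\,d\widetilde B$. For $t\le T$ we have $N=Z-f+JM=M$.

With $\mathbb Q$-probability at least $\frac12$, the H\"older seminorm of $N$ is at most $2C_0$. On this event $|N|\le2C_0$, so $T=1$ and $M=N$ on $R$. Therefore
\[
\max_R|Z-f|=\max_R|N-JN|\le2C_0(2h)^{1/4}<\varepsilon .
\]
Since $\mathbb Q$ is equivalent to $\P$, the lemma follows.
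\fproof

\end{document}
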